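# Generalization under Implication of Clauses with Function Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite set of clauses has a least general generalization under $\theta$-subsumption and under T-implication, both of which only approximate implication. For implication itself, existence is known when the set contains a non-tautological function-free clause. We determine how far function symbols can be admitted.

We define a syntactic class of *ranked* clauses, for ordinary as well as many-sorted logic. Any finite set containing a non-tautological ranked clause has a computable least general generalization under implication, and this clause is $\theta$-subsumed by all other generalizations. A non-tautological ranked clause also has a computable complete expansion, and a computable term set for which T-implication coincides with implication. The condition is exact. If the function-free language is extended by any collection of atom shapes, then either the collection is ranked, the three existence properties hold and implication is decidable, or all four properties fail. In the ranked case, the worst-case size of a least general generalization is a tower of exponentials whose height is the number of sorts, up to an additive constant.

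## 1. Introduction

A basic task in Inductive Logic Programming is to find a clause that implies given example clauses and is otherwise as weak as possible. Such a clause is called a least general generalization under implication (LGGI). Plotkin (1970) solved the corresponding problem for $\theta$-subsumption, but his least general generalization (LGG$\theta$) may be too strong when the examples are recursive.

As an illustration, take the following clauses about items and lists:

$$\begin{aligned}
C_1&=(\ member(a,[b,a])\leftarrow member(a,[a])\ ),\\
C_2&=(\ member(c,[d,b,c])\leftarrow member(c,[c])\ ),\\
D_1&=(\ member(x,[y,z|w])\leftarrow member(x,[x])\ ),\text{ and}\\
D_2&=(\ member(x,[y|w])\leftarrow member(x,w)\ ).
\end{aligned}$$

The LGG$\theta$ of $C_1$ and $C_2$ is $D_1$, which is false of list membership. The clause $D_2$ is true and implies both examples. An LGGI would follow from $D_2$, and so would be true as well.

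Idestam-Almquist (1995) approached LGGIs through T-implication, in which the implying clause may be instantiated only with terms from a finite set $T$. He proved that least general generalizations exist under T-implication, and that T-implication of a non-tautological clause reduces to $\theta$-subsumption of a single expansion of that clause. These theorems do not cover generalizations that need terms outside $T$, and he left the existence of LGGIs open. Muggleton and Page (1994) had shown that a single expansion does not always suffice for implication. The strongest syntactic criterion that we know of is due to Nienhuys-Cheng and de Wolf (1996): a finite set has a computable LGGI if it contains a non-tautological function-free clause.

We prove Idestam-Almquist's theorems with implication in place of T-implication for the ranked clauses. This class properly contains the function-free clauses and permits terms of any depth. We then show that no other restriction on the shapes of atoms gives these theorems, as long as function-free atoms remain available. Without sorts the boundary is simple to state: in an atom whose predicate occurs with both signs, every symbol with two or more arguments must have only variables and constants as arguments. With sorts the class is much wider, and includes the clauses above once items and lists are given different sorts.

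Section 2 introduces ranked clauses and proves the existence results (Theorems 5 and 8). Section 3 proves the classification (Theorem 12) and the lower bound on size (Theorem 13). Section 4 discusses the scope of the results and related work. We take the elementary theory of clauses, including Herbrand's theorem, as known (Chang & Lee, 1973).

## 2. Generalization of Ranked Clauses

The plan of this section is to replace the infinitely many interpretations that define implication by finitely many finite ones. A least general generalization can then be read off from their product.

### 2.1 Generalizations and Patterns

We work in first-order logic without equality, with finitely many sorts and non-empty domains. All clauses and substitutions are well-sorted. The usual unsorted setting is the case of one sort. A *function symbol* has at least one argument, and a *compound* term is one that begins with a function symbol. New constants and predicate symbols of all sorts are available when needed.

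An interpretation *falsifies* a clause if some assignment to the variables makes all its literals false. We write $D\sigma$ for the result of replacing the variables of a clause $D$ by distinct Skolem constants. These constants lie outside the alphabet in which the clauses under comparison are written.

**Definition** We write $C\preceq D$, and say that $C$ *$\theta$-subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. We write $C\Rightarrow D$ if every interpretation that falsifies $D$ falsifies $C$. A *generalization* of a set of clauses $S$ is a clause $C$ with $C\Rightarrow D$ for all $D\in S$. A generalization $G$ is an *LGGI* of $S$ if $C\Rightarrow G$ for all generalizations $C$ of $S$. It is a *complete LGGI* if $C\preceq G$ for all of them.

Since $C\preceq G$ entails $C\Rightarrow G$, a complete LGGI is an LGGI. Deleting tautologies from $S$ does not change its generalizations, and if nothing remains then any tautology is an LGGI.

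Every finite non-empty set $S$ has a computable LGG$\theta$, that is, a clause $F$ such that $C\preceq F$ exactly when $C\preceq D$ for all $D\in S$ (Plotkin, 1970). Plotkin's construction applies with sorts, since it only pairs terms that stand in the same argument place of the same symbol.

**Definition** A literal is *linear* if no variable occurs in it twice. A *pattern* of a literal $L$ is a linear literal of which $L$ is an instance. A *pattern set* is a set $P$ of linear literals that contains all patterns of its members and is finite up to renaming of variables. A *$P$-clause* is a clause whose literals arise from members of $P$ by substituting variables, not necessarily distinct, for variables.

For a finite non-empty set of clauses $S$, we let $P(S)$ be the pattern set of all linear literals that have an instance in every clause of $S$.

The following lemma is essentially due to Gottlob (1987).

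**Lemma 1** *Let $S$ be a finite non-empty set of non-tautological clauses. Then every generalization of $S$ is a $P(S)$-clause.*

**Proof:** Let $C$ be a generalization and $D\in S$. Take the Herbrand interpretation whose true atoms are exactly those occurring negatively in $D\sigma$. It falsifies $D$, and therefore a ground instance of $C$. Thus each negative literal of $C$ has an instance in $D\sigma$, and hence in $D$. For positive literals, use the Herbrand interpretation whose false atoms are exactly those occurring positively in $D\sigma$. Making the variable occurrences in a literal of $C$ distinct now yields a member of $P(S)$. □

### 2.2 Ranked Clauses

Lemma 1 bounds the depth of a generalization, but not its number of variables. To control the latter we look at the terms that stand beside a compound term.

**Definition** Let $P$ be a set of literals, for example a clause or a pattern set. A predicate symbol is *ambivalent* in $P$ if it occurs both positively and negatively in $P$, and a literal of $P$ is *ambivalent* if its predicate symbol is. A sort $\tau$ is a *side sort* of a function symbol $f$ in $P$ if some ambivalent literal of $P$ contains an occurrence of a term $f(\ldots)$ and an occurrence of a term of sort $\tau$, neither of which lies within the other.

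**Definition** A set of literals $P$ is *ranked* if the sorts can be given natural numbers, called ranks, so that every function symbol $f$ satisfies at least one of the following conditions:

A) every argument sort of $f$ has lower rank than the result sort of $f$;

B) every side sort of $f$ in $P$ has lower rank than the result sort of $f$.

Literals that are not ambivalent are unrestricted. With a single sort, A cannot hold, and B says that $f$ has no side sort. An unsorted clause is therefore ranked exactly when, in its ambivalent literals, no predicate or function symbol of arity two or more has a compound argument.

**Example** The following unsorted clauses are ranked, and so is their union:

$$\begin{aligned}
&(\ p(f(g(f(a))))\leftarrow p(g(a))\ ),\\
&(\ q(f(pair(a,b)))\leftarrow q(pair(b,a))\ ),\text{ and}\\
&(\ path(a,c)\leftarrow path(a,b),\ path(b,c),\ cost(edge(a,b),s(s(0)))\ ).
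\end{aligned}$$

**Example** The four clauses in the introduction are ranked, with items below lists, since the only side sort of the list constructor is that of items. The clause

$$(\ holds(on(a,b),do(move(a,b),do(wait,s_0)))\leftarrow holds(clear(b),s_0)\ )$$

is ranked with blocks lowest, fluents and actions next, and situations highest. Here $on$, $clear$ and $move$ satisfy A, and $do$ satisfies B. The clause

$$(\ length([a],s(0))\leftarrow length([\,],0)\ )$$

is not ranked, because lists and numbers would each have to lie below the other.

**Proposition 2** *A set of literals is not ranked if and only if there is a non-empty set of sorts $U$ such that every $\tau\in U$ is the result sort of a function symbol that has both an argument sort in $U$ and a side sort in $U$.*

**Proof:** If $U$ exists, then under any ranking the function symbol belonging to a lowest sort of $U$ violates both A and B.

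Otherwise every non-empty set of sorts $U$ has a member $\tau$ such that each function symbol with result sort $\tau$ has no argument sort in $U$ or no side sort in $U$. Start with the set of all sorts and repeatedly remove such a member. Ranking the sorts in order of removal satisfies the definition. □

The removal procedure decides in polynomial time whether a clause is ranked.

### 2.3 Bounded Countermodels

The essential point of the next lemma is that its bound does not depend on $C$. Condition A limits the number of values of a function symbol directly, as in stratified vocabularies (Abadi, Rabinovich, & Sagiv, 2010). Condition B limits the number of values that can be told apart, in the manner of the classical argument for monadic logic.

**Lemma 3** *From a ranked pattern set $P$ and a finite set of clauses $S$ one can compute a number $n^*$ with the following property. If $C$ is a $P$-clause, $D\in S$ and $C\not\Rightarrow D$, then some interpretation with at most $n^*$ elements of each sort satisfies $C$ and falsifies $D$.*

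**Proof:** We use only the sorts and symbols of $P$ and $S$, the Skolem constants of $D\sigma$, and one further constant of each sort. Over this alphabet $C$ has a Herbrand model $M$ in which $D\sigma$ is false. Let $T_0$ consist of all the constants and all terms occurring in $D\sigma$, including subterms.

*Domains.* We choose a finite set $A_\tau$ of ground terms for each sort $\tau$, by induction on rank. A *test* for $\tau$ is an atom $K(z,\bar b)$ obtained as follows:

- $K(z,\bar y)$ is the atom of an ambivalent literal of $P$, with all its variables displayed;
- $z$ has sort $\tau$, and the variables $\bar y$ have sorts of lower rank;
- the terms $\bar b$ belong to the sets already chosen for those sorts.

Up to the name of $z$ there are finitely many tests. Call ground terms $t$ and $t'$ of sort $\tau$ *equivalent* if they are equal, or if neither is in $T_0$ and $K(t,\bar b)$ and $K(t',\bar b)$ have the same truth value in $M$ for every test.

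Let $A_\tau$ consist of one representative of each equivalence class, together with all terms $f(\bar a)$ of sort $\tau$ such that $f$ satisfies A and $\bar a$ comes from the sets already chosen. Then $A_\tau$ contains the terms of $T_0$ of sort $\tau$. If there are $p$ tests and $q$ such terms $f(\bar a)$, then

$$|A_\tau|\le |T_0|+2^p+q. \tag{1}$$

By induction on rank, this gives a bound $n^*$ computable from $P$ and $S$.

*Interpretation.* Define $M'$ on the domains $A_\tau$ as follows. Constants denote themselves. The value of $f$ at $\bar a$ is the term $f(\bar a)$ if that term is in the domain, and its representative otherwise. For a predicate symbol $r$ there are three cases.

- If $r$ is ambivalent in $P$, then $r(\bar a)$ has the same truth value as in $M$.
- If $r$ occurs in $P$, but only negatively, then $r(\bar a)$ is true exactly when $\neg r(\bar a)\in D\sigma$.
- Otherwise $r(\bar a)$ is false exactly when $r(\bar a)\in D\sigma$.

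Every term of $T_0$ denotes itself in $M'$, and $D\sigma$ contains no complementary literals. Hence $M'$ falsifies $D$.

We claim that if a literal $L(\bar x)\in P$ is false in $M'$ under $\bar x\mapsto\bar a$, then the ground literal $L(\bar a)$ is false in $M$. The lemma follows, since an assignment falsifying $C$ in $M'$ would then falsify $C$ in $M$.

*Ambivalent literals.* We show that the atom $K$ of $L$ receives the same truth value in both interpretations, by induction on the number of occurrences of function symbols in $K$. If there are none, this holds by definition.

Otherwise write $K=K'(f(\bar u),\bar y)$, where $\bar u$ consists of variables and constants, and $\bar y$ lists the variables outside this occurrence of $f(\bar u)$. Since $P$ is closed under patterns, $K'(z,\bar y)$ is also the atom of an ambivalent literal of $P$. Let $\bar c$ and $\bar b$ be the values of $\bar u$ and $\bar y$. Put $t=f(\bar c)$, and let $t'$ be the value of $f$ at $\bar c$ in $M'$. By the induction hypothesis, the truth value of $K$ in $M'$ is that of $K'(t',\bar b)$ in $M$.

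If $t'=t$ we are done. If not, $f$ does not satisfy A, so it satisfies B. The sorts of $\bar y$ are side sorts of $f$, and hence $K'(z,\bar b)$ is a test. As $t$ and $t'$ are equivalent, $K'(t',\bar b)$ and $K'(t,\bar b)$ have the same truth value in $M$.

*Other literals.* We first show that if the value in $M'$ of a term $u(\bar x)$ lies in $T_0$, then that value is the ground term $u(\bar a)$. This is clear for variables and constants. Let $u=f(\bar v)$, and let $\bar c$ be the values of $\bar v$. The value of $u$ is equivalent to $f(\bar c)$ and lies in $T_0$, so it equals $f(\bar c)$. The terms $\bar c$ are then in $T_0$, and induction applies to $\bar v$.

Now let $L$ be non-ambivalent and false in $M'$. By the definition of $M'$, replacing the arguments of $L$ by their values gives a literal of $D\sigma$. These values lie in $T_0$, so this literal is $L(\bar a)$. It is therefore false in $M$. □

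### 2.4 Least General Generalizations

Our first theorem restricts the generalizations and leaves the examples arbitrary. It uses a product of interpretations, a construction familiar from the study of conjunctive queries (ten Cate & Dalmau, 2015).

**Theorem 4 (Least generalizations among $P$-clauses)** *Let $P$ be a ranked pattern set and $S$ any finite set of clauses. Then one can compute a $P$-clause $G$ that is a generalization of $S$ and has the following property. For every $P$-clause $C$ that is a generalization of $S$, there is a substitution $\theta$ of variables for variables with $C\theta\subseteq G$.*

**Proof:** List the interpretations $M_1,\ldots,M_k$ of the symbols of $P$ and $S$ whose domains are subsets of $\{1,\ldots,n^*\}$ and which falsify at least one clause of $S$. By Lemma 3, a $P$-clause is a generalization of $S$ if and only if every $M_i$ falsifies it.

For each sort, and each tuple $\alpha=(\alpha(1),\ldots,\alpha(k))$ where $\alpha(i)$ is an element of that sort in $M_i$, take a variable $x_\alpha$ of that sort. Let $G$ consist of all literals $L(x_{\alpha_1},\ldots,x_{\alpha_r})$ such that $L(y_1,\ldots,y_r)\in P$ and, for every $i$, the literal $L$ is false in $M_i$ under $y_j\mapsto\alpha_j(i)$. This is a finite and computable $P$-clause. The assignment $x_\alpha\mapsto\alpha(i)$ falsifies it in $M_i$, so $G$ is a generalization of $S$.

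Let $C$ be a $P$-clause that is a generalization of $S$. For each $i$ choose an assignment $\beta_i$ falsifying $C$ in $M_i$. Let $\theta$ send each variable $y$ of $C$ to $x_\alpha$, where $\alpha=(\beta_1(y),\ldots,\beta_k(y))$. Then $C\theta\subseteq G$ by the definition of $G$. □

By the *length* of a set of clauses we mean its number of symbol occurrences. We write $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

**Theorem 5 (Existence of complete LGGIs)** *Let $S$ be a finite non-empty set of non-tautological clauses. Suppose that some clause of $S$ is ranked or, more generally, that an LGG$\theta$ of $S$ is ranked. Then a complete LGGI of $S$ exists and can be computed. If $S$ has length $\ell$ and uses $h$ sorts, the computed clause has at most $\exp_{h+3}(O(\ell))$ literals.*

**Proof:** Every literal of $P(S)$, viewed as a unit clause, $\theta$-subsumes each clause of $S$, and hence each LGG$\theta$ of $S$. So it has an instance in the clause assumed to be ranked. The ambivalent predicates and side sorts of $P(S)$ are thus among those of that clause, and $P(S)$ is ranked. By Lemma 1, the clause $G$ that Theorem 4 gives for $P=P(S)$ is a complete LGGI.

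For the size, note that $P(S)$ has at most $2^\ell$ members up to renaming, each with at most $\ell$ variables. If $n\ge2$ bounds the domains of lower rank, then in (1) we have $|T_0|\le3\ell$, $p\le2^\ell\ell n^\ell$ and $q\le\ell n^\ell$. Thus $|A_\tau|\le2^{n^{O(\ell)}}$. At most $h\le\ell$ iterations give $n^*\le\exp_{h+1}(O(\ell))$. The number $k$ of interpretations is then at most $\exp_{h+2}(O(\ell))$, and $G$ has at most $2^\ell(n^*)^{k\ell}$ literals. □

A function-free clause is ranked, so Theorem 5 contains the existence theorem of Nienhuys-Cheng and de Wolf (1996). It also describes the Horn generalizations of $S$: they are the Horn clauses that $\theta$-subsume one of the finitely many maximal Horn subsets of $G$.

Implication between arbitrary clauses is undecidable (Schmidt-Schauss, 1988). One ranked clause is enough to make it decidable.

**Corollary 6 (Decidability of implication)** *There is a procedure that decides $C\Rightarrow D$ whenever at least one of $C$ and $D$ is ranked.*

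**Proof:** We may assume that $D$ is not a tautology. If $D$ is ranked, compute a complete LGGI $G$ of $\{D\}$ and test whether $C\preceq G$. If $C$ is ranked, apply Lemma 3 to $P(\{C\})$ and $\{D\}$, and inspect all interpretations within the bound. □

### 2.5 Exact Term Sets and Complete Expansions

We now return to the two devices of Idestam-Almquist (1995). Apart from exactness, the notions in the next two definitions are his.

**Definition** A *term set* for a clause $D$ is a finite set $T$ of ground terms containing all terms and subterms of $D\sigma$. Let $\mathcal I(C,T)$ be the set of instances of $C$ in which every variable is replaced by a member of $T$. The clause $C$ *T-implies* $D$, written $C\Rightarrow_T D$, if $\mathcal I(C,T)\models D\sigma$. We call $T$ *exact* for $D$ if $C\Rightarrow_T D$ and $C\Rightarrow D$ are equivalent for all clauses $C$.

T-implication is decidable and entails implication. Conversely, by Herbrand's theorem each clause implying $D$ T-implies it for some $T$. Exactness requires one $T$ to serve for all such clauses.

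**Definition** An *or-introduction* of a literal $L$ replaces a member $F$ of a set of clauses by $F\cup\{L\}$ and $F\cup\{\overline L\}$. An *expansion* of $D$ is an LGG$\theta$ of a set obtained from $\{D\}$ by finitely many or-introductions. An expansion $E$ is *complete* if $C\preceq E$ for every clause $C$ with $C\Rightarrow D$.

An expansion $E$ is logically equivalent to $D$. Indeed $D$ is contained in all the or-introduced clauses, so $D\preceq E$, while $E$ implies these clauses and together they imply $D$.

**Lemma 7** *From an exact term set $T$ for a non-tautological clause $D$ one can compute a complete expansion of $D$.*

**Proof:** Let $B_1,\ldots,B_n$ be the atoms that do not occur in $D\sigma$ and that arise from atoms of literals in $P(\{D\})$ by substituting members of $T$ for all variables. Or-introduce $B_1$ into $D\sigma$, then $B_2$ into both resulting clauses, and so on. This gives $2^n$ non-tautological ground clauses.

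Let $F$ be one of them, and let $C\Rightarrow D$. A truth assignment making $F$ false makes $D\sigma$ false. By exactness it makes some $C'\in\mathcal I(C,T)$ false. By Lemma 1 every atom of $C'$ occurs in $F$, and hence $C'\subseteq F$.

Now turn the Skolem constants back into variables. We obtain a set or-introduced from $D$, independent of $C$, all of whose members are $\theta$-subsumed by $C$. Its LGG$\theta$ is a complete expansion. □

**Theorem 8 (Existence of exact term sets and complete expansions)** *For every non-tautological ranked clause $D$ one can compute an exact term set and a complete expansion.*

**Proof:** Let $G$ be the clause of Theorem 4 for $S=\{D\}$ and $P=P(S)$. Since $G\Rightarrow D$, an enumeration of term sets finds a $T$ with $G\Rightarrow_T D$.

Suppose that $C\Rightarrow D$. By Lemma 1 and Theorem 4, $C\theta\subseteq G$ for a substitution $\theta$ of variables for variables. Every member of $\mathcal I(G,T)$ therefore contains a member of $\mathcal I(C,T)$, and so $C\Rightarrow_T D$. Thus $T$ is exact, and Lemma 7 gives the expansion. □

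## 3. Limits of Generalization under Implication

We now show that ranking is necessary, and that the tower in Theorem 5 cannot be avoided. Both facts come from one construction. It turns a theory whose models all contain long walks into two clauses that have no short LGGI.

### 3.1 From a Theory to Two Clauses

Let $\Phi=\{C_1,\ldots,C_m\}$ be a set of clauses. Suppose that some predicate symbols, which occur in $\Phi$ only in function-free atoms, are designated *auxiliary*. Suppose also that one of them, $e$, takes two tuples of the same sorts, so that it defines a directed graph on tuples. Finally, let one sort be designated the *tag sort*. Put

$$C_0=(\ \leftarrow e(\bar y,\bar y)\ )\quad\text{and}\quad Z_n=(\ \leftarrow e(\bar y_0,\bar y_1),\ldots,e(\bar y_{n-1},\bar y_n)\ )\qquad(n\ge1).$$

We take all these clauses to have pairwise disjoint variables.

**Definition** The set $\Phi$ *forces* $n$ if $\Phi\cup\{Z_n\}$ is unsatisfiable, that is, if every model of $\Phi$ has an $e$-walk with $n$ edges. A model $H$ of $\Phi$ is *suitable* if:

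a) the graph of $e$ in $H$ has no directed cycles, and in particular no loops;

b) each clause of $\Phi$, taken separately, can be falsified by changing only the auxiliary predicates of $H$; and

c) the tag sort has at least $m+2$ elements in $H$.

The next step packs several clauses into one, in the spirit of the simulation of Datalog programs by single rules (Gottlob & Papadimitriou, 2003). For each auxiliary $q$, take a new predicate symbol $q^*$ with an additional first argument of the tag sort. Let $C[v]$ be the result of replacing every auxiliary atom $q(\bar t)$ in $C$ by $q^*(v,\bar t)$. With a new predicate symbol $sel$ and new variables $v_0,\ldots,v_m,w$ of the tag sort, define

$$\begin{aligned}
X&=\{\neg sel(v_0,\ldots,v_m)\}\ \cup\ \bigcup_{j=0}^m C_j[v_j],\text{ and}\\
Y&=\{\neg sel(v_0,\ldots,v_{j-1},w,v_{j+1},\ldots,v_m)\mid0\le j\le m\}\ \cup\ \bigcup_{j=0}^m C_j[v_j].
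\end{aligned}$$

Let $X_n$ be $X$ with $Z_n[v_0]$ in place of $C_0[v_0]$. Every atom of these clauses that contains a function symbol already occurs in $\Phi$.

For an interpretation $N$ and an element $t$ of the tag sort, the *slice* $N_t$ interprets each auxiliary $q(\bar a)$ as $q^*(t,\bar a)$, and the other symbols of $\Phi$ as in $N$. Because the clauses share no variables, we have:

> $(*)$ $N$ falsifies $X$ if and only if $sel$ holds of some tuple $(t_0,\ldots,t_m)$ such that $N_{t_j}$ falsifies $C_j$ for every $j$. The same holds for $X_n$, with $Z_n$ in place of $C_0$.

Given a suitable model $H$, we define two interpretations $M_X$ and $M_Y$. Choose distinct elements $d_0,\ldots,d_m,r$ of the tag sort. Both interpretations take their domains, constants, functions and non-auxiliary predicates from $H$. In both, the slice at $d_j$ is a modification of $H$ that falsifies $C_j$, and every other slice is $H$. For $j=0$ the modification adds a loop.

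In $M_X$, the predicate $sel$ holds only of $(d_0,\ldots,d_m)$. In $M_Y$, it holds exactly of the $m+1$ tuples obtained from this one by changing one entry to $r$. Assigning $d_j$ to $v_j$ and $r$ to $w$ shows that $M_X$ falsifies $X$ and that $M_Y$ falsifies $Y$. In particular neither clause is a tautology.

**Lemma 9**

*a) If $\Phi$ forces $n$, then $X_n$ is a generalization of $\{X,Y\}$.*

*b) If $\Phi$ is unsatisfiable, then $X\Rightarrow Y$.*

*c) If $\Phi$ has a suitable model, then $X\not\Rightarrow Y$.*

**Proof:** a) Substituting $\bar y$ for every $\bar y_i$ shows that $X_n\preceq X$. Let $N$ falsify $Y$, with $v_j\mapsto t_j$ and $w\mapsto t$. Then $N_{t_j}$ falsifies $C_j$ for every $j$, and $N_{t_0}$ also falsifies $Z_n$. The slice $N_t$ falsifies a member of the list $Z_n,C_1,\ldots,C_m$, say the one in position $j$, counting from $0$. Changing $t_j$ to $t$ in $(t_0,\ldots,t_m)$ gives a tuple in $sel$. By $(*)$, $N$ falsifies $X_n$.

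b) The same argument applies to $X$, since $N_t$ now falsifies one of $C_1,\ldots,C_m$.

c) Every tuple in $sel$ in $M_Y$ has an entry $r$, and the slice at $r$ satisfies all of $C_0,\ldots,C_m$. By $(*)$, $M_Y$ satisfies $X$. □

**Lemma 10** *If $\Phi$ has a suitable model and forces $n$, then every LGGI of $\{X,Y\}$ has at least $n$ literals.*

**Proof:** Let $G$ be an LGGI. By Lemma 1 it uses only symbols of $X$. It is falsified in $M_Y$ by some assignment $\beta_1$, and in $M_X$ by some assignment $\beta_2$. Put $\beta(x)=(\beta_1(x),\beta_2(x))$.

Define an interpretation $N$ whose elements of each sort are the pairs of elements of that sort in $H$. Constants and functions are interpreted componentwise. A predicate holds of a tuple in $N$ exactly when it holds of the first components in $M_Y$ and the following additional requirements are met.

- For $sel$, the second components satisfy $sel$ in $M_X$.
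- For $e^*$ with first argument $(r,d_0)$, the tuple is the value under $\beta$ of the arguments of a negative $e^*$-literal of $G$.

The atom of a positive literal of $G$ is false in $M_Y$ under $\beta_1$, so it is false in $N$ under $\beta$. The atom of a negative literal is true in $M_Y$ under $\beta_1$ and in $M_X$ under $\beta_2$. It meets the additional requirements, so it is true in $N$ under $\beta$. Hence $N$ falsifies $G$.

By Lemma 9a, $X_n\Rightarrow G$, so $N$ falsifies $X_n$. Take a tuple as in $(*)$. Its second components are $(d_0,\ldots,d_m)$, and one of its first components is $r$. Thus its entry in some position $j$ is $(r,d_j)$.

Suppose that $j\ge1$. In the slice at $(r,d_j)$, an atom is true exactly when it is true of the first components in $H$. Projecting an assignment that falsifies $C_j$ in this slice therefore falsifies $C_j$ in $H$, which is impossible.

So $j=0$, and the slice at $(r,d_0)$ has a walk with $n$ edges. Its projection is a walk in $H$, which has no cycles, so the $n$ edges are distinct. By the second additional requirement they come from $n$ distinct literals of $G$. □

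### 3.2 Unranked Languages

A language is specified by the shapes of atom in which function symbols may appear.

**Definition** Let $\Lambda$ be a set of atoms. The language $\mathcal C(\Lambda)$ consists of the clauses in which every atom either is function-free, or arises from a pattern of a member of $\Lambda$ by substituting variables and constants for variables. We call $\Lambda$ a *ranked set of shapes* if the set of literals $\Lambda\cup\{\neg A\mid A\in\Lambda\}$ is ranked.

Thus $\mathcal C(\emptyset)$ is the function-free language. By Lemma 1, any clause implying a non-tautological member of $\mathcal C(\Lambda)$ is itself in $\mathcal C(\Lambda)$. It therefore makes no difference whether LGGIs are sought inside the language or among all clauses.

The difficulty in the next lemma is that the available atoms may be nested and may overlap in arbitrary ways. We separate them by marker constants, which count levels modulo a sufficiently large number.

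**Lemma 11** *If $\Lambda$ is not a ranked set of shapes, then some finite set $\Phi\subseteq\mathcal C(\Lambda)$ forces every $n$ and has a suitable model. In this model the tag sort is infinite and the edges of $e$ form a single one-way infinite path. Moreover, every model of $\Phi$ has an infinite $e$-walk.*

**Proof:** Take $U$ from Proposition 2. For each $\tau\in U$ choose a function symbol $f_\tau$ with result sort $\tau$, an argument sort $\tau'\in U$ and a side sort $\tau''\in U$. Take distinct new constants: a *filler* of each sort, and a *seed* $c_\tau$ of each sort $\tau\in U$.

Some atom of $\Lambda$ contains a term $f_\tau(\ldots)$ and, beside it, a term of sort $\tau''$. Replace these two occurrences by variables $z$ and $y$, and all remaining variables and constants by fillers. Call the result $K_\tau(z,y)$. Let $F_\tau(x)$ be $f_\tau$ applied to $x$ in one argument place of sort $\tau'$ and to fillers elsewhere. Both $K_\tau(z,y)$ and $K_\tau(F_\tau(x),y)$ are allowed in $\mathcal C(\Lambda)$, with any variables or constants in place of $x,y,z$.

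The *depth* of an occurrence is the number of symbols above it. Let $\delta$ bound the depths of $z$ and $y$ in all the $K_\tau$, and put $k=2\delta+3$. For each $\tau\in U$ and each residue $i$ modulo $k$, take a new *marker* constant $\mu_{\tau,i}$ of sort $\tau''$. The auxiliary predicate symbols are new symbols $e$ and $lev_i$, with $i$ again read modulo $k$. The tuples $\bar x$, $\bar z$ and $\bar c$ have one entry of each sort in $U$.

Let $B_i$ be the list consisting of $lev_i(\bar x)$ and, for all $\tau\in U$, the atoms $K_\tau(z_\tau,x_{\tau''})$ and $K_\tau(z_\tau,\mu_{\tau,i+1})$. The set $\Phi$ consists of the following clauses, for all $i$ and $\tau$:

$$\begin{aligned}
&\text{(i)} && lev_0(\bar c)\leftarrow\\
&\text{(ii)} && K_\tau(F_\tau(x_{\tau'}),x_{\tau''})\leftarrow lev_i(\bar x)\\
&\text{(iii)} && K_\tau(F_\tau(x_{\tau'}),\mu_{\tau,i+1})\leftarrow lev_i(\bar x)\\
&\text{(iv)} && lev_{i+1}(\bar z)\leftarrow B_i\\
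&\text{(v)} && e(\bar x,\bar z)\leftarrow B_i.
\end{aligned}$$

Define ground terms by $t^0_\tau=c_\tau$ and $t^{n+1}_\tau=F_\tau(t^n_{\tau'})$. The term $t^n_\tau$ contains no marker and exactly one occurrence of a seed, at depth $n$. By induction on $n$, the set $\Phi$ implies all the atoms

$$lev_n(\bar t^{\,n}),\qquad K_\tau(t^{n+1}_\tau,t^n_{\tau''}),\qquad K_\tau(t^{n+1}_\tau,\mu_{\tau,n+1}),\qquad e(\bar t^{\,n},\bar t^{\,n+1}). \tag{2}$$

So every model has an infinite $e$-walk, and $\Phi$ forces every $n$.

Let $H$ be the Herbrand interpretation in which exactly the atoms (2) are true. It satisfies (i), (ii) and (iii). To verify (iv) and (v), suppose that $B_i$ is true in $H$. Then $\bar x=\bar t^{\,n}$ for some $n\equiv i\pmod k$, and it suffices to show that $z_\tau=t^{n+1}_\tau$ for each $\tau$.

The true atom $K_\tau(z_\tau,\mu_{\tau,i+1})$ contains a marker, so it is of the third kind in (2). Such an atom contains only one marker, which determines $\tau$ and the residue. Hence $z_\tau=t^p_\tau$ for some $p\equiv n+1\pmod k$.

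The true atom $K_\tau(t^p_\tau,t^n_{\tau''})$ has no marker, so it is of the second kind in (2), possibly for another sort and another level. It contains exactly two occurrences of seeds, whose depths differ by at least $|p-n|-\delta$. In every atom of the second kind these depths differ by at most $\delta+1$. Therefore $|p-n|\le2\delta+1$, so $|p-(n+1)|<k$, and $p=n+1$. Thus $H$ is a model of $\Phi$.

It remains to check suitability. For each $\tau$ the terms $t^n_\tau$ are distinct. So the edges of $e$ form an infinite path, and any sort in $U$ is infinite and can serve as the tag sort. Clause (i) is falsified by making $lev_0$ empty. Clauses (ii) and (iii) are falsified by making $lev_i$ universally true and assigning fillers to all variables, since their heads then contain no seed. Clauses (iv) and (v) are falsified by taking $\bar x=\bar t^{\,n}$ and $\bar z=\bar t^{\,n+1}$ with $n\equiv i$, and deleting the head atom from $H$. □

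### 3.3 Classification of Clause Languages

We can now put the two directions together.

**Theorem 12 (Classification)** *For every set of atoms $\Lambda$, the following statements are equivalent.*

1. *$\Lambda$ is a ranked set of shapes.*
2. *Every non-tautological clause in $\mathcal C(\Lambda)$ has an exact term set.*
3. *Every non-tautological clause in $\mathcal C(\Lambda)$ has a complete expansion.*
4. *Every finite subset of $\mathcal C(\Lambda)$ has an LGGI.*
5. *There is a procedure that, given $C,D\in\mathcal C(\Lambda)$, decides whether $C\Rightarrow D$.*

*When they hold, the term sets, expansions and LGGIs are computable. When they fail, statement 4 already fails for a set of two clauses. In unsorted logic they hold exactly when no symbol of arity two or more has a compound argument in an atom of $\Lambda$.*

**Proof:** Under statement 1 every clause of $\mathcal C(\Lambda)$ is ranked. Statements 2 and 5, and the computability claims, then follow from Theorem 5, Corollary 6 and Theorem 8. Statement 2 implies statement 3 by Lemma 7.

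That 3 implies 4 was observed by Muggleton and Page (1994). Delete the tautologies from the set, replace each remaining clause by a complete expansion, and take an LGG$\theta$ of these expansions. The result is a generalization, and every generalization $\theta$-subsumes it.

Now suppose that 1 fails, and take $\Phi$ and its suitable model $H$ from Lemma 11. The associated clauses $X$ and $Y$ belong to $\mathcal C(\Lambda)$. By Lemma 10, an LGGI of $\{X,Y\}$ would have at least $n$ literals for every $n$. So 4 fails.

To refute 5 we use the domino problem. Given a finite non-empty set of tiles with horizontal and vertical matching conditions, it is undecidable whether the tiles can cover the plane (Berger, 1966). By König's lemma this is equivalent to their covering $\mathbb N\times\mathbb N$. For tiles $1,\ldots,p$, take new auxiliary predicate symbols $q_1,\ldots,q_p$, and extend $\Phi$ to $\Phi'$ by the clauses

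$$\begin{aligned}
&q_1(\bar x,\bar y),\ldots,q_p(\bar x,\bar y)\leftarrow\\
&\leftarrow e(\bar x,\bar z),\ q_a(\bar x,\bar y),\ q_b(\bar z,\bar y) &&\text{if $b$ may not be placed to the right of $a$,}\\
&\leftarrow e(\bar y,\bar z),\ q_a(\bar x,\bar y),\ q_b(\bar x,\bar z) &&\text{if $b$ may not be placed above $a$.}
\end{aligned}$$

A model of $\Phi'$ has an infinite walk $\bar u_0,\bar u_1,\ldots$. Placing at $(i,j)$ any tile $a$ with $q_a(\bar u_i,\bar u_j)$ gives a tiling.

Conversely, suppose that a tiling is given. Number the tuples on the path in $H$ by their positions, starting from $0$, and give all other tuples the number $0$. Let $q_a(\bar x,\bar y)$ hold when the tiling has tile $a$ at the corresponding pair of numbers. This extends $H$ to a model of $\Phi'$. The model is suitable, because each added clause consists of auxiliary literals of a single sign.

Let $X'$ and $Y'$ be the clauses associated with $\Phi'$. They lie in $\mathcal C(\Lambda)$ and are computable from the tiles. By Lemma 9b and 9c, $X'\Rightarrow Y'$ if and only if there is no tiling. So 5 fails.

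The description of the unsorted case was given in section 2.2. □

**Example** In unsorted logic, all five statements hold when $\Lambda$ is the infinite set of atoms $p(f^n(g(x,y,z)))$ with $n\ge0$. All five fail when $\Lambda$ consists of the single atom $q(f(x),y)$. They hold again for this atom if $x$ and $f(x)$ are given one sort and $y$ another.

### 3.4 Size of Least General Generalizations

The last theorem applies to every LGGI, complete or not, so it shows that the tower in Theorem 5 is inherent in the problem. Its proof uses nested binary counters, a standard source of non-elementary lower bounds (Stockmeyer, 1974).

**Theorem 13 (Non-elementary size of LGGIs)** *For all $h\ge1$ and $n\ge2$ there are two non-tautological ranked clauses, with $h+2$ sorts and total length $O((n+h)^2)$, every LGGI of which has more than $\exp_h(n-1)$ literals.*

**Proof:** Put $n_0=n$ and $n_{j+1}=2^{n_j}-1$. Since $n_{j+1}-1\ge2^{n_j-1}$, we have $n_h>\exp_h(n-1)$. We construct a set $\Phi$ of $O(n+h)$ clauses of bounded length that forces $n_h$ and has a suitable model.

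The sorts are $\tau_0,\ldots,\tau_h$ and a separate tag sort. Each $\tau_j$ has a constant $0_j$, a binary predicate $e_j$ and a unary predicate $last_j$. The designated predicate $e$ is $e_h$. For $\tau_0$, take constants $a_0=0_0,a_1,\ldots,a_n$ and the unit clauses $last_0(a_n)$ and $e_0(a_i,a_{i+1})$ for $i<n$.

For each $j<h$, take a new function symbol $g:\tau_{j+1}\to\tau_{j+1}$ and new predicate symbols $bit$, $old$, $new$, $carry$ and $same$. Let $x,z$ have sort $\tau_{j+1}$ and $y,y'$ sort $\tau_j$. Add the non-tautological clauses of a conjunctive normal form of each formula below, where $\oplus$ is exclusive or:

$$\begin{aligned}
&bit(x,y)\leftrightarrow old(x,y),\qquad bit(g(x),y)\leftrightarrow new(x,y),\\
&\neg old(0_{j+1},y),\qquad carry(x,0_j),\qquad same(x,z,0_j),\\
&e_j(y,y')\rightarrow\big(carry(x,y')\leftrightarrow(carry(x,y)\wedge old(x,y))\big),\\
&e_j(y,y')\rightarrow\big(new(x,y)\leftrightarrow(old(x,y)\oplus carry(x,y))\big),\\
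&e_j(y,y')\wedge same(x,z,y)\wedge\big(new(x,y)\leftrightarrow old(z,y)\big)\rightarrow same(x,z,y'),\\
&last_j(y)\wedge same(x,z,y)\wedge\neg carry(x,y)\rightarrow e_{j+1}(x,z),\\
&last_j(y)\wedge carry(x,y)\rightarrow last_{j+1}(x).
\end{aligned}$$

All predicate symbols other than the symbols $bit$ are auxiliary.

We claim that every model has an $e_j$-walk with $n_j$ edges from $0_j$ to an element satisfying $last_j$. This is clear for $j=0$. Given such a walk $y_0,\ldots,y_{n_j}$, define the *value* of $x$ as the sum of $2^i$ over those $i<n_j$ for which $old(x,y_i)$ holds.

By induction on $i$, $carry(x,y_i)$ holds exactly when the $i$ lowest binary digits of this value are all 1. Hence $0_{j+1}$ has value $0$, and $g$ adds one modulo $2^{n_j}$. Also $same(x,g(x),y_i)$ holds for every $i$. It follows that $e_{j+1}(x,g(x))$ holds when the value of $x$ is less than $n_{j+1}$, and that $last_{j+1}(x)$ holds when it equals $n_{j+1}$. Iterating $g$ from $0_{j+1}$ proves the claim for $j+1$. Thus $\Phi$ forces $n_h$.

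For a suitable model, give the tag sort $|\Phi|+2$ elements and give $\tau_j$ the domain $\{0,\ldots,n_j\}$. Interpret the symbols as follows, numbering binary digits from $0$.

- The constants $0_j$ and $a_i$ denote $0$ and $i$, the relation $e_j$ is successor, and $last_j$ holds only of $n_j$.
- On $\tau_{j+1}$, the function $g$ adds one modulo $2^{n_j}$.
- Both $bit(x,y)$ and $old(x,y)$ say that digit $y$ of $x$ is 1, and $new(x,y)$ says this of $g(x)$.
- The atom $carry(x,y)$ says that the $y$ lowest digits of $x$ are 1.
- The atom $same(x,z,y)$ says that $g(x)$ and $z$ agree in their $y$ lowest digits.

All the formulas hold, and $e_h$ has no cycles. The atoms $bit(x,y)$ and $bit(g(x),y)$ take both truth values, so each clause containing $bit$ can be falsified by changing $old$ or $new$. Every other clause is purely auxiliary. It is either a unit clause, or a non-tautological clause without constants and with at most two variables of each sort. Assigning distinct elements to distinct variables, we can choose the auxiliary predicates to falsify it. So the model is suitable.

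The clauses $X$ and $Y$ associated with $\Phi$ have length $O((n+h)^2)$. Their only compound terms occur in the atoms $bit(g(x),y)$, so giving $\tau_j$ rank $j$ makes every function symbol satisfy B. By Lemma 10 every LGGI of $\{X,Y\}$ has at least $n_h$ literals. □

## 4. Concluding Remarks

We have examined when the theory of generalization under T-implication carries over to implication itself. Section 2 established the following.

1. A finite set containing a non-tautological ranked clause has a computable complete LGGI, whatever its other members are.
2. Every finite set has a computable least generalization under implication among the clauses over a given ranked pattern set.
3. For a non-tautological ranked clause, one computable term set makes T-implication equal to implication, and one computable expansion reduces implication to $\theta$-subsumption.

Section 3 established the following.

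1. Among the languages $\mathcal C(\Lambda)$, the ranked ones are precisely those with LGGIs, those with complete expansions, those with exact term sets, and those with decidable implication.
2. The worst-case size of an LGGI of ranked clauses is a tower whose height differs from the number of sorts by at most a constant.

The classification concerns languages. An individual set may have an LGGI without being ranked, as every set of one clause does. The proof of necessity uses additional constants and function-free predicates, so it leaves room for further positive results when these are restricted. Furthermore, the results for sorted clauses concern well-sorted generalizations, and we make no claim about the same clauses with their sorts erased.

Lemma 3 has several relatives in work on decidable logics. Besides the stratified vocabularies mentioned earlier, these include deductive databases in which function symbols are confined to one argument (Chomicki & Imieliński, 1993). They also include the separated fragment of Sturm, Voigt and Weidenbach (2016), which unites the Bernays–Schönfinkel–Ramsey class with the monadic class and likewise compares elements by finitely many tests. That work addresses satisfiability and query answering. For generalization we needed a single bound that serves infinitely many candidate clauses, and Theorem 12 shows that conditions A and B account for every language $\mathcal C(\Lambda)$ in which such bounds exist.

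The exact height of the tower for a given number of sorts remains open. So does a finer classification in which different shapes are allowed in the heads and in the bodies of clauses.
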